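# On the Compound Information Bottleneck for Gaussian Processes with Rational SNR Spectra

Claude

*Autonomous unpublished manuscript*

**Abstract.** The compound information bottleneck problem is studied for real stationary Gaussian sources. The marginal spectra are known, continuous and positive, the mutual information rate is at least $C_1$, and the bottleneck rate is $C_2$. It is shown that without further knowledge the guaranteed rate of relevant information is zero, contrary to a published white saddle-point formula. The guaranteed rate is then determined for rational SNR spectra of order $L$, asymptotically as $L\to\infty$ with $C_1$ fixed, and uniformly in $C_2$. The retained fraction of $C_1$ is $\frac2\pi\arctan\sinh(2C_2/L)$ for pole-zero spectra and $1-e^{-2C_2/L}$ for all-pole spectra. For all-zero spectra it is an explicit function that reaches one at $C_2=\sqrt{LC_1}$. The converse covers arbitrary test channels. In all three cases, the white test channel asymptotically guarantees only what the best encoder guarantees at twice the order.

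## I. Introduction

The information bottleneck (IB) [3] measures how much a compressed observation can reveal about a hidden variable. For a stationary Gaussian pair with known statistics, it is solved by water-filling over the signal-to-noise ratio (SNR) spectrum [1]. An encoder that sees only the observation can learn its spectrum, but cannot learn which part of that spectrum is signal. This motivates the compound IB of Dikshtein, Weinberger and Shamai [1], [2], where only a lower bound on the mutual information is known.

It is stated in [1, Thm. 3] that a white SNR spectrum and a white test channel form a saddle point of this problem. We show that this is incorrect. The source can place its information in a narrow band of very high SNR, and an encoder that does not know the band retains almost nothing.

A narrow and tall spectral peak, however, requires a filter of high order, and a bound on the order is often available when the coefficients are not. This paper therefore asks: *how much relevant information can be guaranteed from the mutual information rate and the model order alone?*

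### A. Problem Formulation

Logarithms are natural. Functions of the frequency $\omega$ are $2\pi$-periodic, and $\langle u\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}u\,d\omega$. We write $x^+=\max(x,0)$.

Fix continuous positive spectra $S_{\mathsf X},S_{\mathsf Y}$ and rates $C_1,C_2>0$. A *source* is a real, zero-mean, jointly stationary Gaussian pair $(\{\mathsf X_t\},\{\mathsf Y_t\})$ with these marginal spectra and a continuous SNR spectrum $\Gamma$. We set

$$
\Gamma=\frac{|S_{\mathsf{XY}}|^2}{S_{\mathsf X}S_{\mathsf Y}-|S_{\mathsf{XY}}|^2},\qquad c=\tfrac12\log(1+\Gamma). \tag{1}
$$

Every even continuous $\Gamma\ge0$ occurs, and the mutual information rate of the source is $\langle c\rangle$. Let $\mathcal G_{p,q}$ be the class of spectra

$$
\Gamma(\omega)=\frac{P(\cos\omega)}{Q(\cos\omega)},\qquad \deg Q\le p,\quad \deg P\le q, \tag{2}
$$

where the polynomials satisfy $P\ge0$ and $Q>0$ on $[-1,1]$. These are the squared magnitude responses of real stable filters with denominator order at most $p$ and numerator order at most $q$.

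An *encoder* is a sequence of test channels $\mathsf P_{\mathsf Z|\mathsf Y^n}$, with arbitrary output alphabets, such that $\limsup_n\frac1nI(\mathsf Y^n;\mathsf Z)\le C_2$. The compound rate of order $(p,q)$ is

$$
\mathcal R_{p,q}(C_1,C_2)=\sup_{\text{encoders}}\ \inf_{\substack{\text{sources with}\\ \Gamma\in\mathcal G_{p,q},\ \langle c\rangle\ge C_1}}\ \liminf_{n\to\infty}\frac1nI(\mathsf X^n;\mathsf Z). \tag{3}
$$

*Contributions:* We first solve the problem without an order constraint, for both vectors and processes. The formula of [1] turns out to be the worst-case rate of an encoder that knows the source. We next give an explicit positive guarantee at every finite order. Our main results determine (3) to within a factor $1+o(1)$ as the order grows, for $q\ge p$ and for $q=0$. Here $C_1$ is fixed and the estimate is uniform in $C_2$, so the whole trade-off curve is obtained. We also identify an asymptotically optimal encoder and asymptotically least favorable sources.

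### B. Related Work

The Gaussian IB was solved for vectors in [4] and treated for processes in [1], [5]. The white saddle point is asserted for vectors in [2, Thm. 2] and for processes in [1, Thm. 3]. Theorem 1 below corrects both statements. It does not affect the water-filling and prediction results of [1]. Our narrowband sources play the role that the erasure channel plays in the binary problem [2, Prop. 2].

Stiles and Wornell [6] optimize one representation for a weighted family of Gaussian tasks and reduce that problem to Gaussian test channels. Lemma 2 below is a related reduction for stationary sources. We know of no earlier result on the compound IB under an order constraint.

The analytic part of the paper is close to two lines of work on polynomials. Arestov's inequality [7] bounds integral means in terms of the logarithmic mean, but does not use the floor $1+\Gamma\ge1$. Sharp Remez inequalities [8], [9] fix the measure of an exceptional set, and the extremal polynomial of [8] is a factor of our least favorable spectra. The proof of our comparison lemma follows the symmetrization method of Baernstein [10] and its nonlocal form due to Ferone and Volzone [11], with a prescribed mean in place of a prescribed domain.

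## II. Compound Information Bottleneck Without an Order Constraint

### A. Review: Gaussian Test Channels

For a scalar Gaussian pair with mutual information $c$, the IB function at rate $r$ is [4]

$$
F(c,r)=-\tfrac12\log\left[1-(1-e^{-2c})(1-e^{-2r})\right]. \tag{4}
$$

In each variable, $F$ is nondecreasing, concave and zero at the origin. It is therefore subadditive in each variable, and

$$
F(c,r)\le\min(c,\,r,\,2cr). \tag{5}
$$

Differentiation gives $\partial_rF\ge1-e^{-2(c-r)}$, so $F(r+t,r)\ge(1-e^{-2t})r$ for $t>0$. Concavity and monotonicity in $c$ then give

$$
F(c,r)\ge(1-e^{-2t})\,\frac r{r+t}\,\min(c,\,r+t). \tag{6}
$$

Let $r(\omega)$ be even, bounded and bounded away from zero. The *Gaussian test channel with profile $r$* is $\mathsf Z_t=\mathsf Y_t+\mathsf V_t$, where $\{\mathsf V_t\}$ is independent Gaussian noise with spectrum $S_{\mathsf Y}/(e^{2r}-1)$. By the multivariate Szegő theorem [12], a bounded, uniformly positive definite spectral matrix $S$ has normalized covariance log-determinants converging to $\langle\log\det S\rangle$. Hence

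$$
\tfrac1nI(\mathsf Y^n;\mathsf Z^n)\to\langle r\rangle,\qquad \tfrac1nI(\mathsf X^n;\mathsf Z^n)\to\langle F(c,r)\rangle. \tag{7}
$$

The *white* test channel has $r\equiv C_2$. Its guarantee is

$$
\mathcal W_{p,q}(C_1,C_2)=\inf\{\langle F(c,C_2)\rangle:\ \Gamma\in\mathcal G_{p,q},\ \langle c\rangle\ge C_1\}. \tag{8}
$$

For a known source, the IB rate is $\mathcal R^{ib}(C_2)=\langle F(c,r)\rangle$, where $r=\frac12\log^+(\Gamma/\theta)$ and the water level $\theta$ makes $\langle r\rangle=C_2$ [1, Thm. 1]. The converse of that result rests on the following bound.

**Lemma 1** ([1, proof of Lemma 1]). *Let $(\mathsf X_k,\mathsf Y_k)$, $1\le k\le n$, be independent Gaussian pairs with mutual informations $c_k$, and let $\mathsf X^n\to\mathsf Y^n\to\mathsf Z$. Put $r_k=I(\mathsf Y_k;\mathsf Z,\mathsf Y^{k-1})$. Then $\sum_kr_k=I(\mathsf Y^n;\mathsf Z)$ and $I(\mathsf X^n;\mathsf Z)\le\sum_kF(c_k,r_k)$.*

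### B. The Unconstrained Compound Rate

The numbers $r_k$ do not depend on the $c_k$. This yields a converse for a whole family of sources.

**Lemma 2.** *Let $\Gamma_\alpha(\omega)$ be SNR spectra, jointly continuous in $(\alpha,\omega)$, with $\alpha$ uniform on a compact interval. Suppose that $\mathbb E_\alpha F(c_\alpha(\omega),r)\le\psi(r)$ for all $\omega$ and all $r\ge0$, where $\psi$ is continuous, concave and nondecreasing. Then every encoder satisfies*

$$
\inf_\alpha\ \liminf_{n\to\infty}\tfrac1nI(\mathsf X_\alpha^n;\mathsf Z)\le\psi(C_2).
$$

*The same holds along any subsequence of block lengths.*

In [1], the compound rate is defined as the limit of

$$
R_n^{comib}=\sup_{I(\mathsf Y^n;\mathsf Z)\le nC_2}\ \ \inf_{I(\mathsf X^n;\mathsf Y^n)\ge nC_1}\ \tfrac1nI(\mathsf X^n;\mathsf Z). \tag{9}
$$

**Theorem 1.**

*(a) If the infimum in (9) is over all jointly Gaussian laws with the given marginals, then $R_n^{comib}=\frac1nF(nC_1,C_2)\le C_2/n$.*

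*(b) If it is only over segments of stationary sources, then still $R_n^{comib}\to0$.*

*(c) The minimum of $\mathcal R^{ib}(C_2)$ over sources with $\langle c\rangle\ge C_1$ is $F(C_1,C_2)$.*

*Remark 1.* The value asserted in [1], [2] is $F(C_1,C_2)$, which exceeds the value in (a) for every $n\ge2$. The proof in [1] minimizes $\sum_kF(c_k,C_2)$ subject to $\sum_kc_k=nC_1$ by solving the stationarity equations. By concavity, the equal allocation found there is the maximizer.

## III. A Guarantee at Every Finite Order

The order constraint can be expressed as a one-sided bound on a derivative of $c$. Let $D$ be the operator that multiplies the $k$th Fourier coefficient by $|k|$. For $|\zeta|\le1$,

$$
2D\log|1-\zeta e^{i\omega}|=1-\Pi_\zeta,\qquad \Pi_\zeta=1+2\operatorname{Re}\sum_{k\ge1}\zeta^ke^{ik\omega}. \tag{10}
$$

The Poisson kernel $\Pi_\zeta$ is nonnegative and has mean one. For $|\zeta|=1$ it is a point mass.

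By the Fejér–Riesz theorem, $Q(\cos\omega)$ is a multiple of $\prod_{j=1}^p|1-\zeta_je^{i\omega}|^2$ with $|\zeta_j|<1$, where some $\zeta_j$ may vanish. Thus $D\log Q(\cos\omega)=p-\nu$ with $\nu=\sum_j\Pi_{\zeta_j}$. If $q\ge p$, the same argument applied to $P+Q$ gives

$$
2Dc\le q-p+\nu,\qquad \nu\ge0\text{ even},\qquad \langle\nu\rangle=p. \tag{11}
$$

Accordingly, let $\mathcal K(a,b)$ be the set of smooth periodic $u\ge0$ such that $2Du\le b+\nu$ for some continuous $\nu\ge0$ with $\langle\nu\rangle\le a$. No symmetry is required here.

For $a,b\ge0$ with $a+b>0$, and $0<\delta<\pi$, define

$$
G_{a,b,\delta}(\omega)=a\operatorname{arcosh}\frac{\tan(\delta/2)}{|\tan(\omega/2)|}+b\operatorname{arcosh}\frac{\cos(\omega/2)}{\cos(\delta/2)} \tag{12}
$$

for $|\omega|<\delta$, and $G_{a,b,\delta}=0$ for $\delta\le|\omega|\le\pi$. Appendix B shows that

$$
\langle G_{a,b,\delta}\rangle=a\operatorname{arsinh}\tan\tfrac\delta2+b\log\sec\tfrac\delta2, \tag{13}
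$$

which increases from $0$ to $\infty$ with $\delta$. No member of $\mathcal K(a,b)$ is more concentrated than this profile.

**Lemma 3.** *Let $u\in\mathcal K(a,b)$ be nonzero, and let $G=G_{a,b,\delta}$ satisfy $\langle G\rangle=\langle u\rangle$. Then $\langle\phi(u)\rangle\le\langle\phi(G)\rangle$ for every continuous convex $\phi$ on $[0,\infty)$.*

Scaling $\Gamma$ down preserves its order and decreases $F(c,r)$. In all lower bounds we may therefore assume $\langle c\rangle=C_1$. Taking $\phi=-F(\cdot,C_2)$ in Lemma 3 gives the following.

**Theorem 2.** *Let $q\ge\max(p,1)$, and let $G=G_{p,q-p,\delta}$ satisfy $\langle G\rangle=C_1$. Then*

$$
\mathcal R_{p,q}(C_1,C_2)\ge\mathcal W_{p,q}(C_1,C_2)\ge\langle F(G,C_2)\rangle>0. \tag{14}
$$

For $p=q=L$, the bandwidth is given by $\tan(\delta/2)=\sinh(C_1/L)$. For $p=0$ and $q=L$, it is given by $\cos(\delta/2)=e^{-C_1/L}$. When $q<p$, the bound for order $(p,p)$ applies.

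## IV. The Compound Rate at Large Order

As $\delta\to0$, the profile (12) approaches a fixed shape. For $a,s\ge0$, not both zero, put

$$
\Lambda(a,s)=a+\sqrt{a^2+2s},\qquad \beta=\sqrt{a^2+2s}-a,
$$

$$
g(x)=a\operatorname{arcosh}(1/x)+\beta\sqrt{1-x^2},\qquad 0<x<1.
$$

The area under $g$ is $\pi\Lambda/4$. The fraction of this area lying below height $h$ is

$$
\rho(a,s;h)=\frac4{\pi\Lambda}\int_0^1\min(g(x),h)\,dx. \tag{15}
$$

We write $\sim$ when a ratio tends to one.

**Theorem 3.** *Fix $C_1>0$ and let $q\to\infty$. Uniformly in $0\le p\le q$ and $C_2>0$,*

$$
\mathcal R_{p,q}(C_1,C_2)\sim C_1\,\rho\!\left(\frac p2,\frac{qC_1}2;C_2\right), \tag{16}
$$

$$
\mathcal W_{p,q}(C_1,C_2)\sim C_1\,\rho(p,qC_1;C_2). \tag{17}
$$

*In particular, for fixed $C_2$,*

$$
\mathcal R_{p,q}(C_1,C_2)\sim\frac{8\,C_1C_2}{\pi\left(p+\sqrt{p^2+4qC_1}\right)}.
$$

All-pole spectra obey a different law.

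**Theorem 4.** *Fix $C_1>0$ and let $L\to\infty$. Uniformly in $C_2>0$,*

$$
\mathcal R_{L,0}(C_1,C_2)\sim C_1\left(1-e^{-2C_2/L}\right),\qquad \mathcal W_{L,0}(C_1,C_2)\sim C_1\left(1-e^{-C_2/L}\right). \tag{18}
$$

The three standard model classes are summarized below, with $x=\min(1,C_2/\sqrt{LC_1})$. The guarantee of the white test channel is obtained by replacing $L$ with $2L$.

| SNR spectrum | $\mathcal R/C_1$ as $L\to\infty$ | $\mathcal R$ for fixed $C_2$ |
|---|---|---|
| all-pole, $\mathcal G_{L,0}$ | $1-e^{-2C_2/L}$ | $2C_1C_2/L$ |
| pole-zero, $\mathcal G_{L,L}$ | $\frac2\pi\arctan\sinh(2C_2/L)$ | $4C_1C_2/(\pi L)$ |
| all-zero, $\mathcal G_{0,L}$ | $\frac2\pi\left(\arcsin x+x\sqrt{1-x^2}\right)$ | $\frac4\pi C_2\sqrt{C_1/L}$ |

By Theorem 1(c), an encoder that knows the source keeps any fixed fraction of $C_1$ below one at a rate independent of $L$. An encoder that knows only the order needs a rate proportional to $L$, or to $\sqrt L$ in the all-zero case. In the latter case, $\sqrt{LC_1}$ is the first-order threshold for keeping $C_1-o(1)$.

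One encoder attains $\mathcal R$ asymptotically in both theorems. Let $M=p+\sqrt q$ and $\eta=M^{-1/4}$. Put $w(\omega)=3$ within distance $\eta$ of $0$ or $\pi$, and $w(\omega)=1$ elsewhere. The encoder is the Gaussian test channel with profile

$$
r(\omega)=r_0\,w(\omega),\qquad r_0=\frac{C_2}{1+4\eta/\pi}. \tag{19}
$$

*Remark 2.* A real source with a peak at frequency $\alpha$ must also have one at $-\alpha$. It avoids paying for two peaks only near $0$ and $\pi$. The profile (19) protects these two frequencies at negligible cost, which accounts for the factor of two in the order. The least favorable sources are classical narrowband filter responses at a random center frequency. They are of Chebyshev type in Theorem 3 and of Butterworth type in Theorem 4.

## V. Concluding Remarks

A mutual information constraint alone guarantees no relevant information rate for Gaussian processes. Adding a bound on the order of the SNR spectrum gives a positive rate, whose large-order asymptotics were found here for $q\ge p$ and for $q=0$.

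For $0<q<p$, the inclusions $\mathcal G_{p,0}\subset\mathcal G_{p,q}\subset\mathcal G_{p,p}$ determine the rate only to within a factor $\pi/2+o(1)$. The exact curve in this range remains open. So does the regime in which $C_1$ grows in proportion to the order, where the bands are no longer narrow.

## Appendix

### A. Proof of Lemma 2

Let $\Sigma_n(S)$ be the Toeplitz covariance matrix of a spectrum $S$, and put $\tilde{\mathbf Y}=\Sigma_n(S_{\mathsf Y})^{-1/2}\mathsf Y^n$. Fix a source. Given the entire process $\{\mathsf X_t\}$, the inverse covariance matrix of $\tilde{\mathbf Y}$ is

$$
J=\Sigma_n(S_{\mathsf Y})^{1/2}\,\Sigma_n\!\left(\frac{S_{\mathsf Y}}{1+\Gamma}\right)^{-1}\Sigma_n(S_{\mathsf Y})^{1/2}\succeq \mathrm I.
$$

For any $K\succeq \mathrm I$, let $\mathbf U_K=(K-\mathrm I)^{1/2}\tilde{\mathbf Y}+\mathbf N$, with $\mathbf N$ an independent standard Gaussian vector. For any Gaussian observation of $\tilde{\mathbf Y}$, the conditional mean is a sufficient statistic, and its joint law with $\tilde{\mathbf Y}$ is fixed by the conditional covariance. Hence

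$$
I(\mathsf X^n;\mathsf Z)\le I(\{\mathsf X_t\};\mathsf Z)=I(\mathbf U_J;\mathsf Z).
$$

If $K'\succeq K$, then $\mathbf U_{K'}$ is equivalent to $\mathbf U_K$ together with a further observation in independent noise. Data processing, conditional on $\mathbf U_K$, gives

$$
0\le I(\mathbf U_{K'};\mathsf Z)-I(\mathbf U_K;\mathsf Z)\le\tfrac12\log\frac{\det K'}{\det K}\le\tfrac12\operatorname{tr}(K'-K).
$$

Let $K$ be the real symmetric circulant matrix with eigenvalues $1+\Gamma(2\pi k/n)$. Let $K'$ be $K$ plus the positive part of $J-K$, so that $K'\succeq J$ and $K'\succeq K$. Then

$$
I(\mathbf U_J;\mathsf Z)\le I(\mathbf U_K;\mathsf Z)+\tfrac12\sqrt n\,\|J-K\|_{\mathrm F},
$$

where $\|\cdot\|_{\mathrm F}$ is the Frobenius norm.

A Toeplitz matrix with continuous symbol differs from the corresponding circulant by $o(\sqrt n)$ in this norm, by uniform approximation with trigonometric polynomials (see [13]). For matrices with spectra in a fixed compact subset of $(0,\infty)$, this relation is preserved by products and, by polynomial approximation, by inverses and square roots. Thus $\|J-K\|_{\mathrm F}=o(\sqrt n)$.

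The matrix $K$ is diagonal in the real Fourier basis, which does not depend on the source. Applying Lemma 1 in this basis gives, for each $\alpha$,

$$
I(\mathsf X^n_\alpha;\mathsf Z)\le\sum_kF\big(c_\alpha(2\pi k/n),r_k\big)+o(n).
$$

The $r_k$ do not depend on $\alpha$, and they sum to $I(\mathsf Y^n;\mathsf Z)$. By Fatou's lemma and Jensen's inequality,

$$
\inf_\alpha\liminf_n\tfrac1nI(\mathsf X^n_\alpha;\mathsf Z)\le\liminf_n\frac1n\sum_k\psi(r_k)\le\psi(C_2).
$$

The argument is unchanged along a subsequence. ∎

### B. Proof of (13) and Lemma 3

*The profile.* For real $x$, Jensen's formula gives

$$
\operatorname{arcosh}\max(|x|,1)=\frac1\pi\int_0^\pi\log|2(x-\cos\varphi)|\,d\varphi=\frac1{2\pi}\int_0^\pi\log|4(x^2-\cos^2\varphi)|\,d\varphi.
$$

Use the first integral for the first term of (12) and the second integral for the second term. Put $\tau=\tan(\delta/2)$ and $y=\cos\varphi$. There are $\omega_1,\omega_2\in[\delta,2\pi-\delta]$, depending on $y$, such that

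$$
\left|\tau\cot\tfrac\omega2-y\right|=\sqrt{\tau^2+y^2}\ \frac{|e^{i\omega}-e^{i\omega_1}|}{|e^{i\omega}-1|},
$$

$$
4\left|\cos^2\tfrac\omega2-y^2\cos^2\tfrac\delta2\right|=|e^{i\omega}-e^{i\omega_2}|\,|e^{i\omega}-e^{-i\omega_2}|.
$$

Each function $\log|e^{i\omega}-e^{i\omega'}|$ has mean zero, and $\frac1\pi\int_0^\pi\log|2(i\tau-\cos\varphi)|\,d\varphi=\operatorname{arsinh}\tau$. This proves (13). By (10), the same factorizations give

$$
2DG=b+a\Pi_1-\sigma, \tag{20}
$$

where $\Pi_1$ is the point mass at $\omega=0$ and $\sigma$ is a finite positive measure supported on $[\delta,2\pi-\delta]$.

*Rearrangement.* Let $u^\#$ be the even rearrangement of $u$ that is nonincreasing on $[0,\pi]$. Let $\mathbb 1_\theta$ be the indicator of $[-\theta,\theta]$, and put $k_t=\Pi_{e^{-t}}$. Normalized convolution with $k_t$ is the operator $e^{-tD}$.

We use the Riesz inequality on the circle [14]: if $u,v,k\ge0$ and $k$ is even and nonincreasing on $[0,\pi]$, then $\langle v\,(k*u)\rangle\le\langle v^\#(k*u^\#)\rangle$.

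Given $\theta$, choose a set $E$ of length $2\theta$ with $\langle\mathbb 1_Eu\rangle=\langle\mathbb 1_\theta u^\#\rangle$. Since $u-k_t*u=\int_0^tk_s*Du\,ds$,

$$
\langle\mathbb 1_\theta(u^\#-k_t*u^\#)\rangle\le\langle\mathbb 1_E(u-k_t*u)\rangle\le\frac t2\left(a+\frac{b\theta}\pi\right).
$$

For fixed $\theta\in(0,\delta)$, equation (20) gives, as $t\downarrow0$,

$$
\langle\mathbb 1_\theta(G-k_t*G)\rangle=\frac t2\left(a+\frac{b\theta}\pi\right)+o(t).
$$

Put $U(\theta)=\frac1\pi\int_0^\theta(u^\#-G)\,d\omega$. This function is odd and continuous, and it is periodic because the means agree. Convolution commutes with differentiation, so subtracting the last two displays yields

$$
U(\theta)-(k_t*U)(\theta)\le o(t),\qquad 0<\theta<\delta. \tag{21}
$$

*Maximum principle.* On $[\delta,\pi]$ we have $U(\theta)=-\frac1\pi\int_\theta^\pi u^\#\le0$. Suppose that the maximum of $U$ on $[0,\pi]$ is positive. It is then attained at some $\theta\in(0,\delta)$. By oddness,

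$$
(k_t*U)(\theta)=\frac1{2\pi}\int_0^\pi\left[k_t(\theta-\varphi)-k_t(\theta+\varphi)\right]U(\varphi)\,d\varphi.
$$

The bracket is nonnegative, and its normalized integral is at most $1-\min k_t=1-\tanh(t/2)$. The left side of (21) is therefore at least $U(\theta)\tanh(t/2)$, a contradiction.

Hence $\int_0^\theta u^\#\le\int_0^\theta G$ on $[0,\pi]$, with equality at $\theta=\pi$. Both functions are nonincreasing there, so the Hardy–Littlewood–Pólya majorization inequality proves the lemma. ∎

### C. The Narrowband Limit

**Lemma 4.**

*(i) For $\lambda>0$, $\rho(\lambda a,\lambda^2s;\lambda h)=\rho(a,s;h)$. Moreover, $\rho(a,s;h)$ lies between two absolute positive multiples of $h/(h+\Lambda)$.*

*(ii) If $a'-a=o(\Lambda)$, $s'-s=o(\Lambda^2)$ and $h'-h=o(h+\Lambda)$, then $\rho(a',s';h')/h'\sim\rho(a,s;h)/h$.*

*(iii) Let $G=G_{a,b,\delta}$, $m=\langle G\rangle$ and $\Lambda=\Lambda(a,bm)$. Then $\delta\le4m/\Lambda$. As $m/\Lambda\to0$, uniformly in all other parameters,*

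$$
\langle\min(G,h)\rangle\sim m\,\rho(a,bm;h),\qquad \langle G^2\rangle=O(m\Lambda).
$$

*Proof.* The scaling identity follows from (15), so in (i) and (ii) we may take $\Lambda=1$. We have $\frac{1+h}h\min(g,h)\le1+g$, and the left side tends to $1$ as $h\to0$ and to $g$ as $h\to\infty$. By dominated convergence, $\frac{1+h}h\rho$ extends to a positive continuous function on the compact set $\{\frac12\le\Lambda\le2\}\times[0,\infty]$. Its boundedness and uniform continuity give (i) and (ii).

For (iii), equation (13) gives $m\ge a\delta/2+b\delta^2/8$, which is equivalent to $\delta\le4m/\Lambda$. For $0<\omega<\delta$,

$$
G(\omega)=a\operatorname{arsinh}\frac z{\sin(\omega/2)}+b\operatorname{arsinh}z,\qquad z=\frac{\sqrt{\sin\frac{\delta-\omega}2\,\sin\frac{\delta+\omega}2}}{\cos(\delta/2)}.
$$

Since $\operatorname{arsinh}$ is concave on $[0,\infty)$ and vanishes at zero, it does not amplify relative errors. Thus, uniformly in $0<x<1$,

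$$
G(\delta x)=(1+O(\delta^2))\left[a\operatorname{arcosh}(1/x)+\beta\sqrt{1-x^2}\right],\qquad \beta=b\delta/2.
$$

The bracket is the function $g$ with parameters $a$ and $s'=a\beta+\beta^2/2$. Integrating gives $bm=(1+O(\delta^2))s'$, and the first estimate follows from (ii). Squaring and integrating gives $\langle G^2\rangle=O(\delta\Lambda^2)=O(m\Lambda)$. ∎

Now let $u\in\mathcal K(a,b)$ with $0<\langle u\rangle\le C_1$ and $b\langle u\rangle\le s$. The class grows with $b$, so we may raise $b$ to $s/\langle u\rangle$. Lemmas 3 and 4 then give, as $\Lambda(a,s)\to\infty$, uniformly in $u$ and $h$,

$$
\langle\min(u,h)\rangle\ge(1-o(1))\,\langle u\rangle\,\rho(a,s;h),\qquad \langle u^2\rangle=O(\Lambda(a,s)). \tag{22}
$$

### D. Proof of Theorem 3

Recall that $M=p+\sqrt q\to\infty$. Every value of $\Lambda$ below is of order $M$, and all estimates are uniform in $p$, $C_2$ and the source. Put $t=\sqrt M$.

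*Lower bound in (17).* Assume $\langle c\rangle=C_1$. By (11), $c\in\mathcal K(p,q)$. Inequalities (6) and (22), followed by Lemma 4(ii), give

$$
\langle F(c,C_2)\rangle\ge(1-o(1))\,C_1C_2\,\frac{\rho(p,qC_1;C_2+t)}{C_2+t}\sim C_1\rho(p,qC_1;C_2).
$$

We also record from (22) that $\|c\|_2=\langle c^2\rangle^{1/2}=O(\sqrt M)$.

*Lower bound in (16).* We use the profile (19) and split $c$ into three parts. Choose a smooth $\chi_+$ with values in $[0,1]$, supported in $(0,\pi)$, equal to $1$ on $[\eta,\pi-\eta]$, and satisfying $|\chi_+''|=O(\eta^{-2})$. Put $\chi_-(\omega)=\chi_+(-\omega)$ and $\chi_0=1-\chi_+-\chi_-$.

For each of these cutoffs, the Cauchy–Schwarz inequality gives

$$
\sum_j|j\hat\chi(j)|=O(\|\chi''\|_2)=O(\eta^{-3/2}).
$$

The commutator $e_\chi=D(\chi c)-\chi Dc$ has Fourier coefficients $\sum_j(|k|-|k-j|)\hat\chi(j)\hat c(k-j)$. By Young's inequality,

$$
\langle|e_\chi|\rangle\le\|e_\chi\|_2=O(\eta^{-3/2}\sqrt M)=O(M^{7/8}).
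$$

By (11), $2D(\chi c)\le q+\chi\nu+2|e_\chi|$. Since $c$ and $\nu$ are even,

$$
\chi_\pm c\in\mathcal K\big(\tfrac p2+o(M),\,q\big),\qquad \langle\chi_\pm c\rangle\le\tfrac{C_1}2,\qquad \chi_0c\in\mathcal K\big(p+o(M),\,q\big).
$$

Put $h=r_0+t$ and $\rho_*(h)=\rho(p/2,qC_1/2;h)$. By scaling, $\rho_*(h)=\rho(p,2qC_1;2h)$. Apply (22) to $\chi_\pm c$ with $s=qC_1/2$, and to $\chi_0c$ with $s=2qC_1$. Together with Lemma 4(ii), this gives

$$
\langle\min(\chi_\pm c,h)\rangle\ge(1-o(1))\langle\chi_\pm c\rangle\rho_*(h),\qquad \langle\min(\chi_0c,2h)\rangle\ge(1-o(1))\langle\chi_0c\rangle\rho_*(h).
$$

The supports of $\chi_+$ and $\chi_-$ are disjoint, and $w=3$ on the support of $\chi_0$. The three truncated functions therefore sum to at most $\min(c,wh)$, and

$$
\langle\min(c,wh)\rangle\ge(1-o(1))\,C_1\rho_*(h).
$$

Applying (6) with $(r,t)$ replaced by $(wr_0,wt)$ gives

$$
\langle F(c,wr_0)\rangle\ge(1-e^{-2t})\,\frac{r_0}h\,\langle\min(c,wh)\rangle. \tag{23}
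$$

Finally, $r_0\sim C_2$ and $h-C_2=o(C_2+M)$. By Lemma 4(ii), the right side of (23) is at least $(1-o(1))C_1\rho_*(C_2)$.

*A Chebyshev peak.* Let $(a,b,m)$ be either

$$
(p,\ q-p,\ C_1)\qquad\text{or}\qquad(\lfloor p/2\rfloor,\ q-2\lfloor p/2\rfloor,\ C_1/2).
$$

Choose $G=G_{a,b,\delta}$ with $\langle G\rangle=m+M^{-1/2}$, so that $\delta=O(1/M)$. Let $T_k$ denote the Chebyshev polynomials. With $\epsilon=M^{-2}$ and $\xi>0$, define

$$
\Gamma_0(\omega)=\epsilon\;T_a^2\!\left(\tan\tfrac\delta2\cot\tfrac\omega2\right)T_b^2\!\left(\frac{\cos(\omega/2)}{\cos(\delta/2)}\right)\frac{\sin^{2a}(\omega/2)}{\sin^{2a}(\omega/2)+\xi}.
$$

Since $T_k^2$ is an even polynomial of degree $2k$, we have $\Gamma_0\in\mathcal G_{a,a+b}$.

The identity $T_k(\cosh y)=\cosh ky$, together with $|T_k|\le1$ on $[-1,1]$, shows that $\Gamma_0\le\epsilon e^{2G}$ everywhere. Hence $c_0\le G+\epsilon/2$. As $\xi\downarrow0$, $\Gamma_0$ increases to a limit that is at least $\epsilon e^{2G}/16$ on $0<|\omega|<\delta$. Therefore

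$$
\lim_{\xi\downarrow0}\langle\mathbb 1_\delta c_0\rangle\ge m+M^{-1/2}-\frac\delta{2\pi}\log\frac{16}\epsilon>m
$$

for large $M$. Fix $\xi$ so that $\langle\mathbb 1_\delta c_0\rangle>m$. By subadditivity and (5), uniformly in $r>0$,

$$
\langle F(c_0,r)\rangle\le\langle\min(G,r)\rangle+\epsilon\min(1,r)\sim m\,\rho(a,qm;r). \tag{24}
$$

The last step uses Lemma 4 and $q-b\le M$. The term containing $\epsilon$ is negligible because $\rho$ is at least of order $\min(1,r)/M$.

*Upper bounds.* With the first choice of $(a,b,m)$, the spectrum $\Gamma_0$ is admissible in (8), so (24) completes the proof of (17).

With the second choice, put

$$
\Gamma_\alpha(\omega)=\Gamma_0(\omega-\alpha)+\Gamma_0(\omega+\alpha),\qquad \delta\le\alpha\le\pi-\delta. \tag{25}
$$

Over a common denominator, this is a ratio of even trigonometric polynomials. The numerator has degree at most $2a+b=q$ and the denominator has degree at most $2a\le p$. Thus $\Gamma_\alpha\in\mathcal G_{p,q}$. The two shifted bands do not overlap, so $\langle c_\alpha\rangle>2m=C_1$.

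Since $c_\alpha(\omega)\le c_0(\omega-\alpha)+c_0(\omega+\alpha)$, subadditivity gives, for every $\omega$,

$$
\mathbb E_\alpha F(c_\alpha(\omega),r)\le\psi(r):=\frac{2\pi}{\pi-2\delta}\,\langle F(c_0,r)\rangle.
$$

Lemma 2 and (24) yield $\mathcal R_{p,q}\le\psi(C_2)\le(1+o(1))C_1\rho_*(C_2)$. This proves (16).

*Special cases.* When $h/\Lambda\to0$, we have $\rho\sim4h/(\pi\Lambda)$, which gives the formula for fixed $C_2$. For $p=q=L$, Lemma 4(ii) allows $s$ to be replaced by $0$. The last two rows of the table then follow from

$$
\rho(a,0;h)=\frac2\pi\int_0^{h/a}\operatorname{sech}y\,dy,\qquad \rho(0,s;h)=\frac4\pi\int_0^{\min(1,\,h/\sqrt{2s})}\sqrt{1-y^2}\,dy.\qquad∎
$$

### E. Proof of Theorem 4

Here $M=L$. We keep $t=\sqrt L$, $\eta=L^{-1/4}$ and $\epsilon=L^{-2}$.

*An inequality on level sets.* Let $u=\frac12\log\Gamma$ and $\ell(x)=\log|2\sin(x/2)|$. As in Section III, $2Du=\nu-L$, where $\nu>0$ is even and $\langle\nu\rangle=L$. By (10), $u$ differs from $-\ell*\nu$ by a constant.

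Let $A=(x_1,x_2)$ be an arc of length less than $2\pi$ with $u(x_1)=u(x_2)=y$. Then $\int_A(u-y)=\langle e\,\nu\rangle$, where

$$
e(\varphi)=|A|\,\frac{\ell(x_1-\varphi)+\ell(x_2-\varphi)}2-\int_A\ell(x-\varphi)\,dx.
$$

If $\varphi$ lies outside the closure of $A$, the integrand is concave, so $e(\varphi)\le0$. If $\varphi\in A$, let $d_1=\varphi-x_1$ and $d_2=x_2-\varphi$. The function $\ell(x)-\log|x|$ is concave on $(-2\pi,2\pi)$, so replacing $\ell$ by $\log|\cdot|$ can only increase $e$. This gives

$$
e(\varphi)\le|A|-\tfrac12(d_1-d_2)\log(d_1/d_2)\le|A|.
$$

Consequently,

$$
\int_A(u-y)\le|A|\,\langle\mathbb 1_A\nu\rangle. \tag{26}
$$

*Lower bounds.* Assume $\langle c\rangle=C_1$, and note that $u^+\le c\le u^++1$. Put $y_0=L^{1/3}$. The set $\{u>y_0\}$ has length at most $2\pi C_1/y_0$, which is less than $\eta$ for large $L$.

For a component $B$ of this set, let $\nu_B=\langle\mathbb 1_B\nu\rangle$ and $\Phi(y)=\int_B(u-y)^+$. Summing (26) over the components of $B\cap\{u>y\}$ gives $\Phi(y)\le-\nu_B\Phi'(y)$ for almost every $y\ge y_0$. Thus, for $H\ge y_0+1$,

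$$
\int_B(c-H)^+\le\Phi(H-1)\le e^{-(H-1-y_0)/\nu_B}\int_Bc. \tag{27}
$$

Outside these components, $c\le y_0+1$.

Put $h=r_0+t$, so that $y_0+1=o(h)$. If $B$ contains neither $0$ nor $\pi$, then $\nu_B\le L/2$ by evenness, and we take $H=h$. Otherwise $w=3$ on $B$ and $\nu_B\le L$, and we take $H=3h$. Summing (27) gives

$$
\langle\min(c,wh)\rangle\ge C_1\left(1-e^{-(2-o(1))h/L}\right)\ge(1-o(1))\,C_1\left(1-e^{-2h/L}\right).
$$

Since $h-C_2=o(C_2+L)$, we have $(1-e^{-2h/L})/h\sim(1-e^{-2C_2/L})/C_2$. Inequality (23) now proves the lower bound on $\mathcal R_{L,0}$. For $\mathcal W_{L,0}$, use (6) and take $H=C_2+t$ with $\nu_B\le L$ for every $B$.

*Upper bounds.* Put $a=\lfloor L/2\rfloor$ and define $\delta$ by $2a\delta/\pi=C_1+L^{-1/2}$. For $\eta\le\alpha\le\pi-\eta$, let

$$
\Gamma_\alpha(\omega)=\frac{\epsilon\,\delta^{2a}}{d_\alpha(\omega)^{2a}+\xi},\qquad d_\alpha(\omega)=\frac{|\cos\omega-\cos\alpha|}{\sin\alpha}.
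$$

Then $\Gamma_\alpha\in\mathcal G_{L,0}$. On $[0,\pi]$, the function $d_\alpha$ is monotone on either side of $\alpha$, and it equals $(1+O(\delta/\eta))|\omega-\alpha|$ for $|\omega-\alpha|\le2\delta$. Hence there are $\delta_\pm=(1\pm O(L^{-3/4}))\delta$ such that, on $[0,\pi]$,

$$
\log^+\frac{\delta_-}{|\omega-\alpha|}\le\log^+\frac\delta{d_\alpha(\omega)}\le\log^+\frac{\delta_+}{|\omega-\alpha|}.
$$

It follows that $\lim_{\xi\downarrow0}\langle c_\alpha\rangle\ge2a\delta_-/\pi-O(\delta\log L)>C_1$ for large $L$. By monotonicity in $\xi$ and compactness in $\alpha$, a single $\xi>0$ gives $\langle c_\alpha\rangle>C_1$ for all $\alpha$.

We also have $c_\alpha\le a\log^+(\delta/d_\alpha)+\epsilon/2$, and

$$
\int_{\mathbb R}\min\left(a\log^+\frac{\delta_+}{|x|},\,r\right)dx=2a\delta_+\left(1-e^{-r/a}\right).
$$

By (5) and subadditivity, Lemma 2 applies with

$$
\psi(r)=\frac{2a\delta_+}{\pi-2\eta}\left(1-e^{-r/a}\right)+\epsilon\min(1,r)\sim C_1\left(1-e^{-2r/L}\right).
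$$

For the white test channel, take $a=L$, replace $d_\alpha$ by $|2\sin(\omega/2)|$, and set $L\delta/\pi=C_1+L^{-1/2}$. The same estimates, now for one peak on $[-\pi,\pi]$, give $\langle c\rangle>C_1$ and $\langle F(c,C_2)\rangle\le(1+o(1))C_1(1-e^{-C_2/L})$. ∎

### F. Proof of Theorem 1

(a) Whiten both marginals. For any admissible test channel, some $r_k$ in Lemma 1 is at most $C_2$. The source with $c_k=nC_1$ and all other $c_j=0$ then has $I(\mathsf X^n;\mathsf Z)\le F(nC_1,C_2)$.

Conversely, add white noise of variance $1/(e^{2C_2}-1)$ to the whitened observation. This channel is rotation invariant. In the canonical coordinates of any admissible source, it gives $\sum_kF(c_k,C_2)\ge F(nC_1,C_2)$ by subadditivity.

(b) Choose a subsequence attaining $\limsup_nR_n^{comib}$, with test channels that are optimal to within $1/n$. Each source in the family (25) has $\langle c_\alpha\rangle>C_1$, so it is admissible in (9) for all large $n$. Taking $p=0$, Lemma 2 gives

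$$
\limsup_nR_n^{comib}\le\psi(C_2)=O(q^{-1/2}).
$$

Now let $q\to\infty$.

(c) Given a source with water level $\theta$, put $\lambda=\theta/(1+\theta)$ and $f(c)=\max_{r\ge0}\,[F(c,r)-\lambda r]$. The maximizer is the water-filling rate $\frac12\log^+((e^{2c}-1)/\theta)$, and

$$
f'(c)=\left(1-\frac\lambda{1-e^{-2c}}\right)^+.
$$

Thus $f$ is convex and nondecreasing. By Jensen's inequality,

$$
\mathcal R^{ib}(C_2)=\lambda C_2+\langle f(c)\rangle\ge\lambda C_2+f(C_1)\ge F(C_1,C_2).
$$

Equality holds for $c\equiv C_1$. ∎

## References

[1] M. Dikshtein, N. Weinberger, and S. Shamai (Shitz), "On information bottleneck for Gaussian processes," in *Proc. IEEE Inf. Theory Workshop*, 2022. Full version: arXiv:2208.10136.

[2] M. Dikshtein, N. Weinberger, and S. Shamai (Shitz), "The compound information bottleneck outlook," arXiv:2205.04567, 2022.

[3] N. Tishby, F. C. Pereira, and W. Bialek, "The information bottleneck method," in *Proc. 37th Allerton Conf.*, 1999, pp. 368–377.

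[4] G. Chechik, A. Globerson, N. Tishby, and Y. Weiss, "Information bottleneck for Gaussian variables," *J. Mach. Learn. Res.*, vol. 6, pp. 165–188, 2005.

[5] A. Homri, M. Peleg, and S. Shamai (Shitz), "Oblivious fronthaul-constrained relay for a Gaussian channel," *IEEE Trans. Commun.*, vol. 66, no. 11, pp. 5112–5123, 2018.

[6] N. Stiles and G. W. Wornell, "Optimal multitask representations under a rate constraint: An information bottleneck analysis," arXiv:2610.30493, 2026.

[7] V. V. Arestov, "Integral inequalities for algebraic polynomials on the unit circle," *Math. Notes*, vol. 48, pp. 977–984, 1990.

[8] S. Tikhonov and P. Yuditskii, "Sharp Remez inequality," arXiv:1809.09726, 2018.

[9] D. V. Gorbachev and S. Yu. Tikhonov, "Remez inequality in $L^p$," arXiv:2612.49233.

[10] A. Baernstein II, "Integral means, univalent functions and circular symmetrization," *Acta Math.*, vol. 133, pp. 139–169, 1974.

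[11] V. Ferone and B. Volzone, "Symmetrization for fractional elliptic problems: A direct approach," arXiv:2007.13195, 2020.

[12] N. Wiener and P. Masani, "The prediction theory of multivariate stochastic processes, I," *Acta Math.*, vol. 98, pp. 111–150, 1957.

[13] R. M. Gray, "Toeplitz and circulant matrices: A review," *Found. Trends Commun. Inf. Theory*, vol. 2, no. 3, pp. 155–239, 2006.

[14] A. Baernstein II and B. A. Taylor, "Spherical rearrangements, subharmonic functions, and $*$-functions in $n$-space," *Duke Math. J.*, vol. 43, pp. 245–268, 1976.
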